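# The Computational Value of Knowledge Transfer: Freezing, Adaptation, and Joint Training in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source task can help a conditional generator by supplying information and by making the target representation easier to compute. We determine the combined effect for Gaussian contexts of growing dimension $p$, when each task has an unknown noisy conditional law that depends on finitely many linear features. One finite-dimensional variational formula gives the target representation error in terms of the sample sizes and the relative position of the feature spaces. Up to a factor $p^{\epsilon}$ in the sample sizes, a polynomial-time procedure attains this error and no low-degree estimator improves on it. For a pretrained representation at angle $\theta$ from a target with generative leap exponent $k_*\ge3$, adaptation begins to improve on freezing at about $p\max(\cos^2\theta,p^{-1/2})^{2-k_*}/\sin^2\theta$ observations. A source therefore becomes useful at overlap $p^{-1/4}$, where its frozen features still carry vanishing information. We also show that pretraining followed by adaptation can lose an arbitrarily large power of $p$ against joint training, even when the representation is shared exactly.

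## 1 Introduction

A conditional generator with a high-dimensional context must find the few features on which the response depends. When target observations are scarce, related tasks can help to find them. Huang and Huang (2026) study this problem for conditional flow matching. They compare frozen, adapted, and target-only encoders, and they bound the loss of a frozen generator from below by the information its encoder discards. Their estimators are approximate global minimizers, and their context dimension is fixed.

Their simulations raise a further question. The context there is Gaussian, and the target features are rotated away from the source features by an angle $\theta$. For fixed $\theta>0$, order $p$ parameters remain unknown whether or not the source is used. Counting parameters therefore assigns little value to transfer. Efficient learning without a source, however, is believed to need $p^{k_*/2}$ observations, where the generative leap exponent $k_*$ can be arbitrarily large (Damian et al., 2025). The main value of a source may thus be computational.

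We ask how closely related a source must be, how many observations each task must supply, and whether it is enough to use the source first and the target second. A single formula answers all three questions.

### 1.1 Main contributions

1. **A formula for the efficient learning curve.** We assign to each possible quality of a representation an explicit gain, and call it a barrier when the gain is at most one. The rate $\mathcal R$ in (3.2) is the largest target error at a barrier. It covers any fixed number of tasks, different response dimensions, and angles that vary with $p$.

2. **A polynomial-time procedure attaining it.** The procedure needs neither the conditional laws nor the relation between the tasks (Theorem 1). Its rate is never worse than the target-only rate (Corollary 4.1).

3. **A matching low-degree lower bound.** At a barrier, the frozen-information bound applies to every low-degree estimator, including those that use the whole context (Theorem 2).

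4. **Explicit thresholds.** We evaluate the formula for rotated representations and for finite source samples, and separate joint from two-stage training (Corollaries 4.2–4.4).

The lower bound is a theorem about low-degree estimators. As usual, it is evidence of hardness for all polynomial-time algorithms, not a proof of that hardness.

### 1.2 Related literature

**Transfer through shared representations.** Tripuraneni et al. (2020) bound the statistical cost of learning a common representation. Tian and Shen (2026) and Huang and Huang (2026) treat generative models. These results do not account for computation.

**Gaussian index models.** Damian et al. (2024, 2025) identify the generative exponent and the generative leap for a single task, with efficient algorithms and low-degree bounds for detection. Diakonikolas et al. (2025) give related subspace-growing algorithms. We borrow from these works the sequential enlargement of a subspace, and from Damian et al. (2025) the unfolding of Hermite moments. The new difficulty here is that directions can be known to polynomially different precisions.

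**Side information.** Richard and Montanari (2014) study tensor PCA with a correlated initialization. Jones-McCormick et al. (2025) prove gains from transfer for stochastic gradient descent in single-index models. Troiani et al. (2025) analyze message passing for multi-index models with sample size proportional to $p$, and Tabanelli et al. (2025) show that a spiked matrix can make a related tensor problem tractable. Our gain is modeled on the state evolution of message passing. The overlap $p^{-1/4}$ already appears in the smoothing methods of Anandkumar et al. (2017) and Damian et al. (2023).

**Low-degree estimation.** With side information, detection can be easy while estimation is hard, so detection bounds do not suffice. We use the cumulant method of Schramm and Wein (2022) in the dual form of Sohn and Wein (2025). Degree is counted by observations, following Brennan et al. (2021) and Kunisky (2024). Lemma C.1 adapts the method to models without additive Gaussian noise, and Lemmas C.2–C.3 bound the cumulants by the gain.

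Section 2 gives the model and the procedure. Section 3 states the main theorems and Section 4 their consequences. All proofs are in the appendices.

## 2 Model, overlap, and the training procedure

### 2.1 Sampling experiment and conditional generation

Let $\mathcal J$ be a finite set of tasks containing the target $t$. A *frame* is a matrix with orthonormal columns. Task $j$ has a frame $U_j\in\mathbb R^{p\times r_j}$ and a *link* $\mathsf K_j$, which is a probability kernel from $\mathbb R^{r_j}$ to $\mathbb R^{d_j}$. It supplies $n_j$ observations with law
$$Z\sim N(0,I_p),\qquad X\mid Z\sim \mathsf K_j(\cdot\mid U_j^\top Z).$$
All observations are independent, and $\mathbb E_j$ denotes expectation under task $j$. The learner also receives a pretrained subspace $V_0\subset\mathbb R^p$ of bounded dimension, possibly $\{0\}$.

The links are fixed and $p\to\infty$. The frames, $V_0$, and $\mathbf n=(n_j)$ may vary with $p$, subject to $\sum_jn_j\le p^{\bar\nu}$ for a fixed $\bar\nu\ge1$. The constants $C,c>0$ and all asymptotic statements are uniform in these choices.

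The target representation is the projector $\Pi_t=U_tU_t^\top$. A generator $Q$ has loss
$$\mathcal W_t^2(Q)=\mathbb E\,W_2^2\{Q(\cdot\mid Z),\mathsf K_t(\cdot\mid U_t^\top Z)\}.$$

### 2.2 Representation overlap and information

Let $U\in\mathbb R^{p\times r}$ be a frame for the joint span of the $U_j$. Write $U_j=UA_j$ and $W=U^\top Z$. For a subspace $V$ with projector $P_V$, define its overlap and the associated target error by
$$\Gamma(V)=U^\top P_VU,\qquad \operatorname{err}(\Gamma)=\operatorname{tr}\{A_t^\top(I-\Gamma)A_t\}.$$
Thus $\operatorname{err}\{\Gamma(V)\}=\|(I-P_V)U_t\|_F^2$. Put $\Gamma_0=\Gamma(V_0)$.

Let $h_k$ be the orthonormal Hermite polynomials, and let $h_\kappa(w)=\prod_ih_{\kappa_i}(w_i)$ for a multi-index $\kappa$. The symmetric tensor $\mathbf h_k(u)$ is defined by $\langle\mathbf h_k(u),v^{\otimes k}\rangle=h_k(v^\top u)$ for unit $v$. The map $\operatorname{Mat}$ unfolds a tensor with its first index as the row index. Set
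$$\zeta_{j,k}=\mathbb E_j\{\mathbf h_k(U_j^\top Z)\mid X\},\qquad 
\Psi_j(\Gamma)=\sum_{k\ge1}\mathbb E_j\big\langle\zeta_{j,k},(A_j^\top\Gamma A_j)^{\otimes k}\zeta_{j,k}\big\rangle .$$
Then $\Psi_j\{\Gamma(V)\}$ is the $\chi^2$-information between $X$ and $P_VZ$ in task $j$.

For a function $f=\sum_k\langle f_k,\mathbf h_k\rangle$ on $\mathbb R^{r_t}$, with $f_k$ symmetric, define
$$\mathcal I_f(\Gamma)=\sum_{k\ge1}\big\langle f_k,\{I-(A_t^\top\Gamma A_t)^{\otimes k}\}f_k\big\rangle .$$
At $\Gamma=\Gamma(V)$ this equals $\mathbb E\operatorname{Var}\{f(U_t^\top Z)\mid P_VZ\}$. When $f$ is the conditional mean of a scalar response, it is the frozen-information defect of Huang and Huang (2026).

### 2.3 The training algorithm

For each response dimension $d$, let $\psi_1,\psi_2,\ldots$ enumerate the functions $\cos(q^\top x)$ and $\sin(q^\top x)$ with $q\in\mathbb Q^d$. Their span is dense in $L^2$ of every probability law.

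**Algorithm 1 (Joint adaptation).** *Input:* the samples, $V_0$, and integers $K,T,r_t$.

1. Split each sample into $2T+1$ equal batches, discarding any remainder. Skip tasks whose batches are empty. Set $V=V_0$.

2. Repeat the following $T$ times. Choose frames $B$ of $V$ and $B_\perp$ of $V^\perp$. For each task, draw independent standard normal coefficients $\omega_{l,\beta}$ and put
$$\phi(x,z)=\sum_{l\le K}\sum_{|\beta|\le K}\omega_{l,\beta}\,\psi_l(x)h_\beta(B^\top z).$$
For $1\le k\le K$, let $\widehat M_1,\widehat M_2$ be the averages of $\phi(X,Z)\operatorname{Mat}\mathbf h_k(B_\perp^\top Z)$ over the task's next two batches. Let $v_{j,k}$ be $B_\perp$ times a leading left singular vector of $\widehat M_1\widehat M_2^\top$. Enlarge $V$ by all the $v_{j,k}$.

3. Call the result $\widehat V$, enlarged to dimension $r_t$ if necessary, and let $B$ be a frame of it. On the last target batch, average $\psi_l(X)\operatorname{Mat}\mathbf h_k(B^\top Z)$ for $1\le l,k\le K$, and place these matrices side by side. Return the projector $\widehat\Pi$ onto the image under $B$ of their leading $r_t$-dimensional left singular space.

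The algorithm uses polynomially many arithmetic operations and a bounded number of singular value decompositions.

The moments in step 2 have a flow-matching interpretation. Along the path $S_\tau=(1-\tau)G+\tau X$ from an independent base variable $G$,
$$\int_0^1\langle X-G,\nabla\psi_l(S_\tau)\rangle\,d\tau=\psi_l(X)-\psi_l(G).$$
Up to a constant factor, the moments are therefore first variations of the flow-matching loss at the zero field, in the direction of gradient heads.

## 3 Theoretical guarantees

### 3.1 Assumptions and the explicit rate

**Assumption 1 (Noisy links).** For each task, $(U_j^\top Z,X)$ has a square-integrable density $\ell_j(u,x)$ with respect to the product of its marginals. Moreover:

(a) $\sum_k\rho^k\,\mathbb E_j\|\zeta_{j,k}\|^2<\infty$ for some $\rho>1$;

(b) $\ell_j\ge\ell_0$ for some $\ell_0>0$.

Every link satisfies this assumption after two arbitrarily small perturbations. First replace its input $u$ by $\sqrt{1-\sigma^2}\,u+\sigma\eta$, with $\eta$ standard normal. Then, with probability $\ell_0$, replace the response by an independent copy. These changes multiply $\zeta_{j,k}$ by $(1-\ell_0)(1-\sigma^2)^{k/2}$, so they preserve the exponents used in Section 4.

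**Assumption 2 (Minimal target index).** There is no direction of $\mathbb R^{r_t}$ along which $\ell_t(\cdot,x)$ is constant for almost every $x$.

For a nonnegative real vector $\mathbf n$, put $\Psi_{\mathbf n}=\sum_jn_j\Psi_j$ and define the *gain*
$$\mathcal G_{\mathbf n}(\Gamma)=\frac1p\operatorname{tr}\{(\Gamma^{-1}-I)\nabla\Psi_{\mathbf n}(\Gamma)\}.\tag{3.1}$$
A symmetric matrix $\Gamma$ is a *barrier for $\mathbf n$* if
$$\Gamma_0\preceq\Gamma\preceq I,\qquad \Gamma\succeq p^{-1/2}I,\qquad \mathcal G_{\mathbf n}(\Gamma)\le1 .$$
The identity is always a barrier. The rate is
$$\boxed{\ \mathcal R(\mathbf n)=\max\{\operatorname{err}(\Gamma):\Gamma\text{ is a barrier for }\mathbf n\}.\ }\tag{3.2}$$

Informally, $\Gamma(I-\Gamma)^{-1}$ is the signal-to-noise ratio of the current representation, and $\nabla\Psi_{\mathbf n}/p$ is that of the next update. The gain compares the two. The floor $p^{-1/2}$ reflects what spectral methods can do without side information.

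### 3.2 Polynomial-time transfer

**Theorem 1 (Upper bound for joint adaptation).** *Suppose Assumptions 1(a) and 2 hold, and fix $\epsilon\in(0,1]$. There is $K_0$, depending only on the links, with the following property. For fixed $K\ge K_0$ and $T>3(\bar\nu+1)\epsilon^{-1}\sum_jr_j$, Algorithm 1 satisfies, with probability $1-o(1)$,*
$$\operatorname{err}\{\Gamma(\widehat V)\}\le(1-p^{-1/2})^{-1}\,\mathcal R(p^{-\epsilon}\mathbf n).\tag{3.3}$$
*Moreover,*
$$\|\widehat\Pi-\Pi_t\|_F^2\le4r_t\operatorname{err}\{\Gamma(\widehat V)\}+O_P(n_t^{-1}).\tag{3.4}$$
*If $u\mapsto\mathsf K_t(\cdot\mid u)$ is $L$-Lipschitz in $W_2$, the law $Q_{\widehat\Pi}$ of a fresh target response given $\widehat\Pi Z$ satisfies*
$$\mathcal W_t^2(Q_{\widehat\Pi})\le L^2\|\widehat\Pi-\Pi_t\|_F^2.\tag{3.5}$$

*Proof.* Appendix B.

While the gain exceeds $p^\epsilon$, each round multiplies a ratio of determinants by a power of $p$. This can happen only a bounded number of times. What remains is to fit a head for $Q_{\widehat\Pi}$. That problem has context dimension $r_t$, and we do not analyze it here.

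### 3.3 When adaptation cannot improve on freezing

An estimator with values in a Hilbert space has *sample degree* at most $D$ if it is a finite sum of square-integrable terms, each depending on at most $D$ observations. The terms need not be polynomial or computable, and they may depend on the links, the $A_j$, $V_0$, and $\Gamma_0$. Holding these objects fixed, let $\mathcal U$ be the set of frames $U$ with $U^\top P_{V_0}U=\Gamma_0$.

**Theorem 2 (Frozen-information bound for low-degree adaptation).** *Suppose Assumption 1 holds. Fix $\epsilon\in(0,1]$, let $D\le p^{\epsilon/\{30(\bar\nu+1)\}}$, and let $\Gamma$ be a barrier for $p^\epsilon\mathbf n$. For all large $p$ there is a prior on $\mathcal U$ under which*
$$\mathbb E\{\widehat F(Z)-f(U_t^\top Z)\}^2\ \ge\ \mathcal I_f(\Gamma)-2p^{-\epsilon/4}\operatorname{err}(\Gamma)\,\mathbb E\|\nabla f\|^2\tag{3.6}$$
*for every $f$ in the Gaussian Sobolev space $H^1$ and every estimated function $\widehat F$ of sample degree at most $D$. Here $Z$ is a fresh context. In particular, every matrix estimator $\widetilde\Pi$ of that degree satisfies*
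$$\sup_{U\in\mathcal U}\mathbb E\|\widetilde\Pi-\Pi_t\|_F^2\ge\{1-o(1)\}\,\mathcal R(p^{\epsilon}\mathbf n).\tag{3.7}$$
*If Assumption 2 also holds, every generator $\widehat Q$ whose conditional means of $\psi_1,\ldots,\psi_{K_0}$ have that degree satisfies*
$$\sup_{U\in\mathcal U}\mathbb E\,\mathcal W_t^2(\widehat Q)\ge c\,\mathcal R(p^\epsilon\mathbf n).\tag{3.8}$$

*Proof.* Appendix C.

The estimator in (3.6) sees the entire context and all the samples. It nevertheless incurs the loss of a frozen representation with overlap $\Gamma$. Algorithm 1 normalizes singular vectors, and we do not claim that it has low sample degree itself.

The obstruction is computational. When $n_t\gg p\log p$, the target sample alone permits consistent estimation by exhaustive search. One maximizes a median-of-means estimate of $\sum_{l,k\le K}\|\mathbb E_t\psi_l(X)\mathbf h_k(B^\top Z)\|^2$ over a $p^{-1}$-net of $p\times r_t$ frames $B$ and applies Lemma A.1.

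## 4 Transfer comparisons

### 4.1 Frozen, adapted, and target-only estimation

Let $\mathcal R_{\rm NT}(n_t)$ denote (3.2) for the target task alone, with $V_0=\{0\}$. Assumptions 1 and 2 are in force throughout this section.

**Corollary 4.1 (No negative transfer in rate).** *For all sources and all $V_0$, $\mathcal R(\mathbf n)\le\mathcal R_{\rm NT}(n_t)$.*

For a proper subspace $S\subset\mathbb R^{r_t}$, choose orthonormal coordinates adapted to $S\oplus S^\perp$, and let $|\kappa_\perp|$ be the degree of $\kappa$ in the coordinates of $S^\perp$. Define
$$k(S)=\min\big\{|\kappa_\perp|\ge1:\ \mathbb E_t\{h_\kappa(U_t^\top Z)\mid X\}\ne0\big\},\qquad k_*=\max_Sk(S).$$
This is the generative leap exponent of Damian et al. (2025). It is finite by Lemma A.1.

**Corollary 4.2 (Rotated representations).** *Suppose the learner has $n$ target observations and a pretrained subspace with $\Gamma_0=\cos^2\theta\,I$. Put*
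$$\bar\gamma=\max(\cos^2\theta,p^{-1/2}),\qquad n_*=p\,\bar\gamma^{-(k_*-2)_+}.$$
*Then $\mathcal R(n)\asymp\sin^2\theta$ for $n\le cn_*$, and $\mathcal R(n)\asymp\min(\sin^2\theta,p/n)$ for $n\ge Cn_*$.*

*Proof.* Both corollaries are proved in Appendix D.

This is the geometry simulated by Huang and Huang (2026). The frozen representation has error $r_t\sin^2\theta$. For $k_*\ge3$ there are three regimes, up to factors $p^\epsilon$.

| Overlap | Target sample size at which adaptation improves on freezing |
|---|---|
| $\cos\theta\le p^{-1/4}$ | $p^{k_*/2}$, as without a source |
| $p^{-1/4}\le\cos\theta\le1/2$ | $p(\cos\theta)^{-2(k_*-2)}$ |
| $\cos\theta\ge1/2$ | $p/\sin^2\theta$, for every $k_*$ |

If $\cos\theta=p^{-a}$ with $0<a<1/4$, the frozen features have vanishing $\chi^2$-information about the target response. They still save a power of $p$ in target observations. Poor frozen performance is therefore not a sufficient reason to discard a source.

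### 4.2 Finite source samples

**Corollary 4.3 (Two single-index tasks).** *Let $r_s=r_t=1$ and $V_0=\{0\}$, and suppose the links have finite exponents $k_s,k_t$. Let $(U_s^\top U_t)^2=p^{-\alpha}/2$ with $\alpha\ge0$, and let $n_j\asymp p^{\nu_j}$. Define*
$$\sigma=\begin{cases}(1-\nu_s)_+,&k_s=1,\\0,&k_s\ge2,\ \nu_s>k_s/2,\\1/2,&k_s\ge2,\ \nu_s<k_s/2,\end{cases}
\qquad \nu_*=1+(k_t-2)_+\min(\alpha+\sigma,1/2).$$
*For sufficiently small $\epsilon$, $\mathcal R(p^{-\epsilon}\mathbf n)\to0$ if $\nu_t>\nu_*$, and $\mathcal R(p^\epsilon\mathbf n)\ge1/4$ for large $p$ if $\nu_t<\nu_*$.*

*Proof.* Appendix D.

Take $k_s=1$, $k_t\ge3$, $\alpha=0$, and $1/2<\nu_s<1$. The source sample is then too small to learn its own task, yet it lowers the target exponent.

### 4.3 Joint and two-stage training

**Corollary 4.4 (The cost of pretraining first).** *For every $k\ge3$ there are source and target links, with $U_s=U_t\in\mathbb R^{p\times k}$, such that the following hold for $n\le cp^{k/2}$.*

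1. *With $V_0=\{0\}$, the matrix $p^{-1/2}I$ is a barrier for $(n_s,n_t)=(n,0)$.*
2. *With any $\Gamma_0\preceq p^{-1/2}I$, $\mathcal R(0,n)\ge1-p^{-1/2}$.*
3. *With $V_0=\{0\}$, $\mathcal R(n,n)\le Cp/n$.*

*Proof.* Appendix D.

Below $p^{k/2}$ observations per task, pretraining meets a barrier whose overlap is too small to help adaptation. Algorithm 1 returns to the source after learning from the target, and succeeds with $p^{1+2\epsilon}$ observations per task.

## Appendix A. Hermite identities and finite dictionaries

We may rotate $U$ and the $A_j$ together so that a given $\Gamma$ equals $\operatorname{diag}(\gamma)$. In these coordinates put
$$c_{j,\kappa}=\mathbb E_j\big[\mathbb E_j\{h_\kappa(W)\mid X\}^2\big],\qquad c_\kappa=\sum_jn_jc_{j,\kappa}.$$
The $h_\kappa$ with $|\kappa|=k$ are the coordinates of $\mathbf h_k$ in an orthonormal basis of symmetric tensors. Also $\mathbb E_j\{\mathbf h_k(W)\mid X\}=A_j^{\otimes k}\zeta_{j,k}$. Hence
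$$\Psi_j(\Gamma)=\sum_{\kappa\ne0}c_{j,\kappa}\gamma^\kappa,\qquad\sum_\kappa\rho^{|\kappa|}c_{j,\kappa}\le C,\tag{A.1}$$
$$\mathcal G_{\mathbf n}(\Gamma)=\frac1p\sum_i\frac{1-\gamma_i}{\gamma_i^2}\sum_\kappa\kappa_ic_\kappa\gamma^\kappa.\tag{A.2}$$
Write $\mathbf 1_i$ for the $i$th unit multi-index, and $\tau_{l,k}=\mathbb E_t\{\psi_l(X)\mathbf h_k(U_t^\top Z)\}$.

**Lemma A.1 (Finitely many moments identify the target).** *Under Assumption 2, for all large $K$, the matrix $\Sigma_K=\sum_{l,k\le K}\operatorname{Mat}(\tau_{l,k})\operatorname{Mat}(\tau_{l,k})^\top$ is positive definite. For $0\preceq\Gamma\preceq I$,*
$$\sum_{l,k\le K}\big\langle\tau_{l,k},\{I-(A_t^\top\Gamma A_t)^{\otimes k}\}\tau_{l,k}\big\rangle\ge c\operatorname{err}(\Gamma).$$

*Proof.* The null spaces of $\Sigma_K$ decrease with $K$. By density of the $\psi_l$, a vector in all of them has zero contraction with every $\zeta_{t,k}$. Then $\ell_t=1+\sum_k\langle\zeta_{t,k},\mathbf h_k\rangle$ is constant along that vector, so the vector is zero.

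For $\Gamma_t=A_t^\top\Gamma A_t$ we have $\Gamma_t^{\otimes k}\preceq\Gamma_t\otimes I^{\otimes(k-1)}$. The displayed sum is therefore at least $\operatorname{tr}\{(I-\Gamma_t)\Sigma_K\}$. ∎

The derivatives of $\Psi_j$ can be polynomially small in $p$. Truncating them requires a relative error bound.

**Lemma A.2 (Uniform finite truncation).** *Under Assumption 1(a), there are $K_0$ and $C$ such that, for every task, every $A_j$, every $\gamma\in[0,1]^r$, and every $i$,*
$$\sum_{\kappa_i\ge1}\kappa_ic_{j,\kappa}\gamma^{\kappa-\mathbf 1_i}\le C\max_{l\le K_0,\ |\kappa|\le K_0,\ \kappa_i\ge1}\{\mathbb E_j\psi_l(X)h_\kappa(W)\}^2\gamma^{\kappa-\mathbf 1_i}.$$

*Proof.* **Step 1: Write the left side as a squared norm.** For $y=(a,R)\in\mathbb R^{r_j}\times\mathbb R^{r\times r_j}$, define
$$F_k(y)=\sqrt k\,(a^\top\otimes R^{\otimes(k-1)})\zeta_{j,k}.$$
Then $F=(F_k)_{k\ge1}$ takes values in $\mathbb H=\bigoplus_kL^2(X)\otimes(\mathbb R^r)^{\otimes(k-1)}$. Differentiating (A.1) shows that the left side equals $\|F(y)\|^2$ at $y=(A_j^\top e_i,\Gamma^{1/2}A_j)$. This point lies in the compact set $\mathcal Y=\{\|a\|\le1,\ \|R\|_{\rm op}\le1\}$.

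For $h\in\mathbb H$, the function $\langle F(y),h\rangle$ is a series of polynomials. By Assumption 1(a), the series converges locally uniformly for complex arguments with $\|R\|_{\rm op}<\sqrt\rho$. It is therefore analytic near $\mathcal Y$.

**Step 2: Reduce to finitely many functionals.** Fix $y_0\in\mathcal Y$. The ring of real analytic germs at $y_0$ is Noetherian. Hence the ideal generated by all the $\langle F,h\rangle$ is generated by finitely many of them, say those with $h=g_1,\ldots,g_N$. Every $h$ then lies in one of the sets
$$\mathbb H_m=\Big\{h:|\langle F(y),h\rangle|\le m\sum_b|\langle F(y),g_b\rangle|\text{ for all }y\in\mathcal Y\text{ with }\|y-y_0\|\le1/m\Big\}.$$
These sets are closed, convex, and symmetric. By Baire's theorem, one contains a ball about the origin. Compactness of $\mathcal Y$ now gives a single finite list with
$$\|F(y)\|\le C\sum_b|\langle F(y),g_b\rangle|\qquad(y\in\mathcal Y).$$

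**Step 3: Pass to the dictionary.** Approximate each $g_b$ by a finite sum $g_b'$ of functions $\psi_l$ times constant tensors, so that $C\sum_b\|g_b-g_b'\|\le1/2$. Absorbing the error into the left side gives
$$\|F(y)\|^2\le C\sum_{l,k\le K_0}\|\mathbb E_j\psi_l(X)F_k(y)\|^2$$
for some $K_0$. At the point from Step 1, the sum equals $\sum_{l\le K_0}\sum_{|\kappa|\le K_0}\kappa_i\{\mathbb E_j\psi_lh_\kappa\}^2\gamma^{\kappa-\mathbf 1_i}$. It has boundedly many terms. ∎

We enlarge $K_0$ so that Lemma A.1 also applies.

## Appendix B. Proof of the upper bound

Consider one task and one order $k$ in one round. Condition on $V$ and on $\omega$, with $\|\omega\|\le\log p$. In this appendix, $x\lesssim y$ means that $x\le(\log p)^Cy$ with probability $1-o(1)$. Put
$$Y=\phi(X,Z)\operatorname{Mat}\mathbf h_k(B_\perp^\top Z),\qquad M=\mathbb E_jY,$$
and let $E$ be the error of a batch average of size $n$.

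### B.1 The unfolded moments

**Lemma B.1.** *The following hold.*

1. *$M=B_\perp^\top UH$ for a matrix $H$ with $\|H\|_{\rm op}\lesssim1$.*
2. *$\|E\|_F\lesssim\sqrt{p^k/n}$, and $|\langle E,S\rangle|\lesssim n^{-1/2}\|S\|_F$ for each fixed $S$.*
3. *If $n\ge p$, each fixed matrix $R$ with at most $p^K$ columns satisfies $\|ER\|_{\rm op}\lesssim n^{-1/2}(\|R\|_F+\sqrt p\,\|R\|_{\rm op})$.*

*Proof.* Let $m_l(W)=\mathbb E_j\{\psi_l(X)\mid W\}$. Assumption 1(a) bounds each of its Gaussian Sobolev norms. Gaussian integration by parts in $B_\perp^\top Z$ shows that $M$ is the unfolding of
$$(k!)^{-1/2}(B_\perp^\top U)^{\otimes k}\sum_{l,\beta}\omega_{l,\beta}\,\mathbb E\{h_\beta(B^\top Z)\nabla^km_l(W)\}.$$
This proves part 1.

Next, $\phi^2\le\bar\phi^2:=K\|\omega\|^2\sum_\beta h_\beta(B^\top Z)^2$, and $\bar\phi$ is independent of $B_\perp^\top Z$. Thus
$$\mathbb E\langle Y,S\rangle^2\le b^2\|S\|_F^2,\qquad b^2=\mathbb E\bar\phi^2\lesssim1.\tag{B.1}$$
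Markov's inequality gives part 2.

For part 3 we use the following bound of Tropp (2016). If $S=\sum_aS_a$ is a sum of independent centered $d_1\times d_2$ matrices and $C_d=4(1+2\lceil\log(d_1+d_2)\rceil)$, then
$$(\mathbb E\|S\|_{\rm op}^2)^{1/2}\le\{C_d\max(\|\mathbb ESS^\top\|_{\rm op},\|\mathbb ES^\top S\|_{\rm op})\}^{1/2}+C_d(\mathbb E\max_a\|S_a\|_{\rm op}^2)^{1/2}.$$
For $S=ER$, (B.1) bounds the two variance terms by $b^2\|R\|_F^2/n$ and $b^2p\|R\|_{\rm op}^2/n$.

The variable $\|YR\|_F^2$ is bounded by a nonnegative polynomial in $Z$ of degree at most $4K$ and mean at most $b^2p\|R\|_F^2$. Gaussian hypercontractivity at moment $\log n$ bounds the maximum term by $(\log p)^C\sqrt p\,\|R\|_F/n$. Since $n\ge p$, part 3 follows. ∎

### B.2 Progress in one round

Define the potential
$$\Phi(V)=\log\det\{\Gamma(V)+p^{-1/2}I\}-\log\det\{I-\Gamma(V)+p^{-\bar\nu}I\}.$$
It increases with $V$. For large $p$, its range has length at most $r(\bar\nu+1)\log p$. Let $\widetilde\Gamma$ be obtained from $\Gamma(V)$ by replacing each eigenvalue $\gamma_i$ with $\tilde\gamma_i=\max(\gamma_i,p^{-1/2})$.

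**Lemma B.2.** *If $\mathcal G_{\mathbf n}(\widetilde\Gamma)>p^\epsilon$, the next round increases $\Phi$ by at least $(\epsilon/3)\log p$, with conditional probability $1-o(1)$.*

*Proof.* Rotate so that $\Gamma(V)$ is diagonal. The columns of $U$ are then $u_i=\sqrt{\gamma_i}\,b_i+\sqrt{1-\gamma_i}\,b_i^\perp$, with orthonormal $b_i\in V$ and $b_i^\perp\in V^\perp$. Vectors with zero coefficient are omitted. We identify $V^\perp$ with its coordinates in $B_\perp$.

**Step 1: Record two ways to increase the potential.** Adding a unit vector $v\perp V$ adds $U^\top vv^\top U$ to the overlap. By the matrix determinant lemma, the first determinant in $\Phi$ is multiplied by
$$1+\sum_i\frac{\langle v,u_i\rangle^2}{\gamma_i+p^{-1/2}}.\tag{B.2}$$
With $U_\perp=(I-P_V)U$, the second is multiplied by
$$1-v^\top U_\perp(U_\perp^\top U_\perp+p^{-\bar\nu}I)^{-1}U_\perp^\top v=\min_x\{\|v-U_\perp x\|^2+p^{-\bar\nu}\|x\|^2\}.\tag{B.3}$$
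By monotonicity, one appended vector that makes (B.2) large or (B.3) small is enough.

**Step 2: Find a large moment.** By (A.2) and Lemma A.2, there are $j,i,l,\kappa$ with $l\le K$, $|\kappa|\le K$, and $\kappa_i\ge1$, such that $a=\mathbb E_j\psi_l(X)h_\kappa(W)$ satisfies
$$n_j(1-\gamma_i)\,a^2\,\tilde\gamma^{\kappa-\mathbf 1_i}\ge cp^{1+\epsilon}\tilde\gamma_i.$$
Let $\beta$ agree with $\kappa-\mathbf 1_i$ on coordinates $q$ with $\gamma_q\ge p^{-1/2}$, and vanish elsewhere. Put $\alpha=\kappa-\beta$ and $k=|\alpha|\ge1$. Then $\tilde\gamma^{\kappa-\mathbf 1_i}=\gamma^\beta p^{-(k-1)/2}$.

Write $H_\beta=\prod_qh_{\beta_q}(b_q^\top Z)$ and $H_\alpha^\perp=\prod_qh_{\alpha_q}(b_q^{\perp\top}Z)$. The Hermite addition formula gives
$$\lambda^2:=\{\mathbb E_j\psi_l(X)H_\beta H_\alpha^\perp\}^2=a^2\prod_q\binom{\kappa_q}{\beta_q}\gamma_q^{\beta_q}(1-\gamma_q)^{\alpha_q}\ge ca^2(1-\gamma_i)\gamma^\beta.$$
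The function $H_\beta$ is a unit combination of the $h_{\beta'}(B^\top Z)$. Therefore $\Lambda=\mathbb E_j(\phi H_\alpha^\perp\mid\omega)$ is a centered Gaussian function of $\omega$ with variance at least $\lambda^2$. With batch size $n\asymp n_j$,
$$n\Lambda^2\gtrsim p^{1+\epsilon+(k-1)/2}\,\tilde\gamma_i\ge p^{k/2+\epsilon}.\tag{B.4}$$
We use this task and this order $k$, and set $v=v_{j,k}$. Since $M$ has rank at most $r$, its norm $s=\|M\|_{\rm op}$ is at least $|\Lambda|/\sqrt r$.

**Step 3: Treat $k\ge2$.** Here (B.4) and $s\lesssim1$ imply $n\ge p$. Lemma B.1(3) with $R=I$ gives $\|E_2\|_{\rm op}\lesssim\sqrt{p^{k-1}/n}$. Apply it again with $R=M^\top$, and conditionally with $R=\widehat M_2^\top$. Both matrices have rank at most $p$, so
$$\|\widehat M_1\widehat M_2^\top-MM^\top\|_{\rm op}\le\|E_1\widehat M_2^\top\|_{\rm op}+\|E_2M^\top\|_{\rm op}\lesssim s\sqrt{p/n}+p^{k/2}/n\lesssim p^{-\epsilon/2}s^2.$$
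The leading singular value $\hat s$ of $\widehat M_1\widehat M_2^\top$ is thus at least $s^2/2$. Let $v'$ be the corresponding right singular vector, and put $x=HM^\top v'/\hat s$. Then
$$\|v-U_\perp x\|\lesssim p^{-\epsilon/2},\qquad\|x\|^2\lesssim s^{-2}\lesssim n/p.$$
Hence (B.3) is $\lesssim p^{-\epsilon}$.

**Step 4: Treat $k=1$.** Now $v=\pm\widehat M_1/\|\widehat M_1\|$ and $\Lambda=\langle M,b_i^\perp\rangle$. Lemma B.1(2) gives $\|E_1\|\lesssim\sqrt{p/n}$. Together with (B.4), it also gives $|\langle\widehat M_1,b_i^\perp\rangle|\ge|\Lambda|/2$. The same holds for $\widehat M_2$, so neither average vanishes.

Suppose $\|M\|^2\ge p^{1+\epsilon/2}/n$. Taking $x=\pm H/\|\widehat M_1\|$ shows that (B.3) is $\lesssim p^{-\epsilon/2}$.

Otherwise $\|\widehat M_1\|^2\lesssim p^{1+\epsilon/2}/n$, and (B.4) forces $\tilde\gamma_i\le1/2$. Therefore
$$\langle v,u_i\rangle^2=(1-\gamma_i)\langle v,b_i^\perp\rangle^2\gtrsim p^{\epsilon/2}\tilde\gamma_i,$$
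and (B.2) is $\gtrsim p^{\epsilon/2}$. ∎

### B.3 Proof of Theorem 1

**Step 1: Reach a barrier.** By Lemma B.2 and the range of $\Phi$, with probability $1-o(1)$ some round begins with $\mathcal G_{\mathbf n}(\widetilde\Gamma)\le p^\epsilon$. Since $\widetilde\Gamma\succeq\Gamma(V)\succeq\Gamma_0$, this matrix is a barrier for $p^{-\epsilon}\mathbf n$. Also
$$I-\Gamma(\widehat V)\preceq I-\Gamma(V)\preceq(1-p^{-1/2})^{-1}(I-\widetilde\Gamma).$$
This proves (3.3).

**Step 2: Reduce to rank $r_t$.** Put $e=\operatorname{err}\{\Gamma(\widehat V)\}$. If $e>1/2$, (3.4) follows from $\|\widehat\Pi-\Pi_t\|_F^2\le2r_t$.

Otherwise $R=B^\top U_t$ satisfies $R^\top R\succeq I/2$. The population blocks in step 3 of the algorithm are $R\operatorname{Mat}(\tau_{l,k})(R^\top)^{\otimes(k-1)}$. By Lemma A.1, their concatenation has the same range as $R$, and its $r_t$th singular value is at least $c$. The dimensions are bounded, so the sampling error is $O_P(n_t^{-1/2})$.

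The perturbation bound for singular subspaces (Wedin, 1972) then gives $\|\widehat\Pi-\Pi'\|_F=O_P(n_t^{-1/2})$, where $\Pi'$ projects onto the range of $P_{\widehat V}U_t$. Since $\|\Pi'-\Pi_t\|_F^2=2e$, (3.4) follows.

**Step 3: Bound the generation loss.** Obtain $Z'$ from $Z$ by resampling $(I-\widehat\Pi)Z$. The law $Q_{\widehat\Pi}(\cdot\mid Z)$ is the conditional average of $\mathsf K_t(\cdot\mid U_t^\top Z')$. Convexity of $W_2^2$ gives
$$\mathcal W_t^2(Q_{\widehat\Pi})\le L^2\,\mathbb E\|U_t^\top(Z-Z')\|^2=2L^2\|(I-\widehat\Pi)U_t\|_F^2=L^2\|\widehat\Pi-\Pi_t\|_F^2.\qquad∎$$

## Appendix C. Proof of the lower bound

### C.1 A prior at the barrier

Rotate so that $\Gamma=\operatorname{diag}(\gamma)$. Choose disjoint coordinate blocks $I_1,\ldots,I_r$ of size $m=\lfloor p/(2r)\rfloor$, and a frame $B=(b_1,\ldots,b_r)$ supported outside them. For independent uniform signs $\xi_a$, let $U(\xi)$ have columns
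$$u_i(\xi)=\sqrt{\gamma_i}\,b_i+\sqrt{(1-\gamma_i)/m}\sum_{a\in I_i}\xi_ae_a.$$

We check that this prior can be placed on $\mathcal U$. Write $\Gamma_0=C_0^\top C_0$, where $C_0$ has $\dim V_0$ rows. The matrix $R=\Gamma^{-1/2}C_0^\top$ is a contraction because $\Gamma_0\preceq\Gamma$. Take a frame $B'$ orthogonal to $B$ and to the blocks. Then
$$B_0=BR+B'(I-R^\top R)^{1/2}$$
is a frame, and $B_0^\top U(\xi)=C_0$ for every $\xi$. A fixed rotation of $\mathbb R^p$ makes its range equal to $V_0$.

Write $\chi_S(\xi)=\prod_{a\in S}\xi_a$. For a sign vector $\eta$, let $\bar\eta_i$ be its average on $I_i$, and put $g_i(\eta)=\gamma_i+(1-\gamma_i)\bar\eta_i$. Then $U(\xi)^\top U(\xi')=\operatorname{diag}g(\xi\xi')$, where $\xi\xi'$ is the coordinatewise product. Consequently,
$$\mathbb E_Z\,h_\kappa\{U(\xi)^\top Z\}\,h_{\kappa'}\{U(\xi')^\top Z\}=\mathbf 1(\kappa=\kappa')\,g(\xi\xi')^\kappa.\tag{C.1}$$

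We use the following fact twice. Suppose a Hilbert-valued function $F_\xi=\sum_S\chi_S(\xi)F_S$ has $\langle F_\xi,F_{\xi'}\rangle=H(\xi\xi')$. Then the $F_S$ are orthogonal, and $\|F_S\|^2$ is the coefficient of $\chi_S$ in $H$. To see this, multiply by $\chi_S(\xi)\chi_{S'}(\xi')$ and average.

Let $O_q$ be the $q$th observation, from task $j(q)$. Let $\mathbb Q_q$ be the product of its context and response marginals, which does not depend on $\xi$. Expand its density with respect to $\mathbb Q_q$ as
$$L_q=\sum_S\chi_S(\xi)\,v_{q,S}.$$
By (C.1), the inner product of these densities at $\xi$ and $\xi'$ is $1+\sum_{\kappa\ne0}c_{j(q),\kappa}g(\xi\xi')^\kappa$. Thus the $v_{q,S}$ are orthogonal in $L^2(\mathbb Q_q)$. For $S\ne\emptyset$ they have integral zero, and $\mu_S=\sum_q\|v_{q,S}\|^2$ is the coefficient of $\chi_S$ in
$$H(\eta)=\sum_{\kappa\ne0}c_\kappa\,g(\eta)^\kappa.$$

### C.2 A cumulant bound for independent observations

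Let $\mathsf P_D$ be the orthogonal projection onto the closed span of the statistics of sample degree at most $D$, in $L^2$ of the joint law of $\xi$ and the data. Write $\operatorname{cum}$ for a joint cumulant with respect to $\xi$.

**Lemma C.1.** *For $S_0\ne\emptyset$,*
$$\|\mathsf P_D\chi_{S_0}\|^2\le\sum_{k=1}^D\ell_0^{-k}\sum_{S_1,\ldots,S_k\ne\emptyset}\operatorname{cum}(\chi_{S_0},\ldots,\chi_{S_k})^2\prod_{l=1}^k\mu_{S_l}.$$

*Proof.* For a nonempty set $R$ of observation indices, define a function of those observations by
$$C_R=\operatorname{cum}\{\chi_{S_0},(L_q)_{q\in R}\}=\sum_{(S_q):\,S_q\ne\emptyset}\operatorname{cum}\{\chi_{S_0},(\chi_{S_q})_{q\in R}\}\prod_{q\in R}v_{q,S_q}.$$
Its $\mathbb Q_q$-integral in each argument is zero. Put
$$\Xi=\sum_{1\le|R|\le D}\frac{C_R}{\prod_{q\in R}L_q}.$$

Let $F$ depend only on the observations in a set $J$ with $|J|\le D$. Terms with $R\not\subset J$ contribute zero to $\mathbb E(F\Xi)$. Therefore
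$$\mathbb E(F\Xi)=\int F\sum_{\emptyset\ne R\subset J}C_R\ \mathbb E_\xi\prod_{q\in J\setminus R}L_q\ d\mathbb Q_J=\int F\ \mathbb E_\xi\Big(\chi_{S_0}\prod_{q\in J}L_q\Big)d\mathbb Q_J=\mathbb E(F\chi_{S_0}).$$
The middle equality is the moment–cumulant formula, grouped by the block containing $\chi_{S_0}$. It follows that $\mathsf P_D\chi_{S_0}=\mathsf P_D\Xi$, so it suffices to bound $\mathbb E\Xi^2$.

Given $\xi$, the summands of $\Xi$ are orthogonal, because each has mean zero in each of its arguments. By Assumption 1(b), the summand for $R$ has second moment
$$\int\frac{C_R^2}{\prod_{q\in R}L_q}\,d\mathbb Q_R\le\ell_0^{-|R|}\|C_R\|^2.$$
Expand $\|C_R\|^2$ by orthogonality of the $v_{q,S}$, and sum over $R$. ∎

### C.3 Bounding the cumulants by the gain

Set $\delta=\epsilon/\{2(\bar\nu+1)\}$. Call $\eta$ *typical* if $\max_i|\bar\eta_i|\le p^{(\delta-1)/2}/4$. By Hoeffding's inequality, a uniform $\eta$ fails to be typical with probability at most $\exp(-p^{\delta/2})$ for large $p$.

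For $a\in I_i$ write $\gamma(a)=\gamma_i$. For a nonempty coordinate set $A$, define
$$\partial_AH=\sum_{S\supset A}\mu_S\chi_{S\setminus A}.$$

**Lemma C.2.** *If $\eta$ is typical, $|A|\le D$, and $a_0\in A$, then*
$$|\partial_AH(\eta)|\le p^{1-\epsilon/2}\gamma(a_0)^2\prod_{a\in A}\frac{CD}{m\gamma(a)}.$$
*For every $\eta$, $|\partial_AH(\eta)|\le Cp^{\bar\nu}$.*

*Proof.* The operator $\partial_A$ is an iterated half-difference. The second assertion therefore follows from $|H|\le Cp^{\bar\nu}$.

For the first, extend $H$ to the solid cube through its formula in $g$. Then $\partial_AH$ is the average of the corresponding mixed derivative as the coordinates in $A$ range over $[-1,1]$. Throughout that range,
$$|g_i|\le\gamma_i+\tfrac12(1-\gamma_i)p^{(\delta-1)/2}\le\gamma_i^{1-\delta}.$$
The last inequality holds at $\gamma_i=p^{-1/2}$ and at $\gamma_i=1$, and hence between them by concavity.

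Let $a_0\in I_i$. Differentiating term by term gives
$$|\partial_AH(\eta)|\le\prod_{a\in A}\frac1{m\gamma(a)}\cdot(1-\gamma_i)\sum_{\kappa_i\ge1}c_\kappa|\kappa|^{|A|}(\gamma^\kappa)^{1-\delta}.$$
By Hölder's inequality, the factor after the product is at most
$$\Big\{(1-\gamma_i)\sum_{\kappa_i\ge1}c_\kappa\gamma^\kappa\Big\}^{1-\delta}\Big\{\sum_\kappa c_\kappa|\kappa|^{|A|/\delta}\Big\}^{\delta}.$$
The barrier condition and (A.2) bound the first brace by $p^{1-\epsilon}\gamma_i^2$. By (A.1), the second factor is at most $p^{\bar\nu\delta}(CD)^{|A|}$. The claim follows because $p\gamma_i^2\ge1$ and $-\epsilon(1-\delta)+\bar\nu\delta\le-\epsilon/2$. ∎

**Lemma C.3.** *For large $p$ and every $S_0\ne\emptyset$, $\|\mathsf P_D\chi_{S_0}\|^2\le|S_0|\,p^{-\epsilon/4}$.*

*Proof.* **Step 1: Identify the nonzero cumulants.** Invariance under sign changes shows that the cumulant in Lemma C.1 vanishes unless $\prod_{l=0}^k\chi_{S_l}\equiv1$. By independence, it also vanishes unless the intersection graph of $S_0,\ldots,S_k$ is connected. The partition formula bounds its absolute value by $\sum_\pi(|\pi|-1)!\le(k+1)^k$.

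**Step 2: Choose a spanning tree.** Consider the bipartite graph joining each index $l\in\{0,\ldots,k\}$ to the coordinates in $S_l$. Take a spanning tree, delete its coordinate leaves, and root it at $0$. Every nonroot index now has one parent coordinate. Every remaining coordinate has one parent index and at least one child index.

The *shape* of the tree records, for each $l\ge1$, its grandparent, the block of its parent, and the least index with the same parent. There are at most $\{r(k+1)^2\}^k$ shapes.

Fix a shape and its coordinates, and let $A_l$ be the set of coordinates adjacent to $l$ in the tree. Then $1\le|A_l|\le D$. The total weight of the compatible families is
$$\sum_{S_l\supset A_l}\mathbf 1\Big(\prod_{l=0}^k\chi_{S_l}\equiv1\Big)\prod_{l=1}^k\mu_{S_l}=\mathbb E_\eta\Big(\chi_{S_0}\prod_{l=1}^k\chi_{A_l}\,\partial_{A_l}H\Big)\le\mathbb E_\eta\prod_{l=1}^k|\partial_{A_l}H|.$$
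All weights are nonnegative, so summing over trees gives an upper bound.

**Step 3: Sum over the coordinates.** For typical $\eta$, apply Lemma C.2 at each nonroot index, with $a_0$ its parent. Collect the factors that belong to one coordinate in block $i$ with $s\ge1$ children. Since $p/m\le C$, each child contributes at most $CDp^{-\epsilon/2}\gamma_i$.

If the parent of this coordinate is not the root, it contributes $CD/(m\gamma_i)$, and the coordinate has at most $m$ possible values. If the parent is the root, the coordinate has at most $|S_0|$ possible values. In both cases the total is at most $(C|S_0|D^2p^{-\epsilon/2})^s$, because $\gamma_i^{s-1}\le1$. The numbers $s$ add up to $k$.

Atypical $\eta$ contribute at most $(Cp^{\bar\nu+1})^k\exp(-p^{\delta/2})$ for each shape. This is at most $p^{-k}$, since $k\le D\le p^{\delta/4}$.

**Step 4: Sum over the order.** Combining these bounds with Lemma C.1 gives
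$$\|\mathsf P_D\chi_{S_0}\|^2\le\sum_{k=1}^Dx^k,\qquad x=C|S_0|D^6p^{-\epsilon/2}\le\tfrac12|S_0|p^{-\epsilon/4}.$$
If $x\le1/2$, the sum is at most $2x$. Otherwise $\|\mathsf P_D\chi_{S_0}\|^2\le1\le2x$. ∎

### C.4 Proof of Theorem 2

**Step 1: Expand the estimand.** Write $f(A_t^\top w)=\sum_\kappa\hat f_\kappa h_\kappa(w)$, and set $F_\xi(z)=f\{A_t^\top U(\xi)^\top z\}$. By (C.1), $F_\xi=\sum_S\chi_SF_S$ has orthogonal coefficients. Their squared norms are the coefficients of $H_f(\eta)=\sum_\kappa\hat f_\kappa^2\,g(\eta)^\kappa$.

The best approximation of sample degree at most $D$ is $\sum_S(\mathsf P_D\chi_S)F_S$. By Lemma C.3, the risk is therefore at least
$$\sum_{S\ne\emptyset}\|F_S\|^2-p^{-\epsilon/4}\sum_S|S|\,\|F_S\|^2.$$

**Step 2: Evaluate the two sums.** Put
$$\mathcal T=\sum_i(1-\gamma_i)\sum_\kappa\kappa_i\hat f_\kappa^2=\mathbb E\langle\nabla f,A_t^\top(I-\Gamma)A_t\nabla f\rangle\le\operatorname{err}(\Gamma)\,\mathbb E\|\nabla f\|^2.$$
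The second sum equals $\sum_a\partial_{\{a\}}H_f(1,\ldots,1)$, which is at most $\mathcal T$ because $|g_i|\le1$ on the solid cube. The first sum equals $\sum_\kappa\hat f_\kappa^2(1-\mathbb Eg^\kappa)$. Since
$$\mathbb E|g^\kappa-\gamma^\kappa|\le m^{-1/2}\sum_i\kappa_i(1-\gamma_i),$$
it is at least $\mathcal I_f(\Gamma)-m^{-1/2}\mathcal T$. This proves (3.6).

**Step 3: Specialize.** Choose $\Gamma$ attaining $\mathcal R(p^\epsilon\mathbf n)$. For (3.7), we may symmetrize $\widetilde\Pi$. Take
$$f(u)=(\|u\|^2-r_t)/\sqrt2,\qquad\widehat F(z)=(z^\top\widetilde\Pi z-\operatorname{tr}\widetilde\Pi)/\sqrt2.$$
The loss in (3.6) is then $\|\widetilde\Pi-\Pi_t\|_F^2$. Moreover, $\mathcal I_f(\Gamma)=\operatorname{tr}\{I-(A_t^\top\Gamma A_t)^2\}\ge\operatorname{err}(\Gamma)$.

For (3.8), apply (3.6) to $f=\int\psi_l\,d\mathsf K_t(\cdot\mid u)$ for each $l\le K_0$. These functions belong to $H^1$ by Assumption 1(a), and their defects sum to at least $c\operatorname{err}(\Gamma)$ by Lemma A.1. The $\psi_l$ are Lipschitz, so the squared errors of their conditional means sum to at most $C\mathcal W_t^2(\widehat Q)$. ∎

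## Appendix D. Evaluating the rate

**Proof of Corollary 4.1.** Let $\Gamma$ be a barrier and put $\Gamma_t=A_t^\top\Gamma A_t$. Each $\nabla\Psi_j(\Gamma)$ is positive semidefinite, because its quadratic form is a squared norm as in Lemma A.2. We may therefore drop the source terms from (3.1). The inequality $A_t^\top\Gamma^{-1}A_t\succeq\Gamma_t^{-1}$ then shows that $\Gamma_t$ is a target-only barrier. It has the same error. ∎

**Proof of Corollary 4.2.** *Upper bounds.* Every barrier has error at most $r_t\sin^2\theta$. For any orthonormal basis and any proper coordinate subspace $S$,
$$\sum_{1\le|\kappa_\perp|\le k_*}c_{t,\kappa}2^{-|\kappa|}\ge c.\tag{D.1}$$
Indeed, the left side is positive and continuous on the compact set of bases.

Suppose a barrier has an eigenvalue below $1/2$. Let $S$ be spanned by its eigenvectors with eigenvalues at least $1/2$. For each $\kappa$ in (D.1), choose $i$ outside $S$ with $\kappa_i\ge1$ and $\gamma_i$ smallest. Then
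$$\gamma^\kappa/\gamma_i^2\ge2^{-|\kappa|}\gamma_i^{|\kappa_\perp|-2}\ge2^{-|\kappa|}\bar\gamma^{(k_*-2)_+}.$$
By (A.2), the gain is at least $cn/n_*$. This is impossible when $n\ge Cn_*$.

For such $n$, all eigenvalues of a barrier are therefore at least $1/2$. Applying (D.1) to the coordinate hyperplanes gives $1\ge\mathcal G_n(\Gamma)\ge c(n/p)\operatorname{err}(\Gamma)$.

*Lower bounds.* By (A.1)–(A.2), the matrix $\gamma I$ with $1-\gamma=\min(\sin^2\theta,1/2,cp/n)$ is a barrier. This gives the lower bound for $n\ge Cn_*$. It also covers $n\le cn_*$ when $k_*\le2$ or $\bar\gamma\ge1/2$, since then $n_*\asymp p$.

In the remaining case, choose $S$ with $k(S)=k_*$. The matrix $P_S+\bar\gamma P_{S^\perp}$ has gain at most $Cn/n_*$ and error at least $1/2$. ∎

**Proof of Corollary 4.3.** The conditions on the exponents are open, so it suffices to treat $\mathcal R(\mathbf n)$. Put $g_j=A_j^\top\Gamma A_j$ and $y_j=A_j^\top\Gamma^{-1}A_j\ge1/g_j$. Then
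$$\mathcal G_{\mathbf n}(\Gamma)\asymp\sum_{j=s,t}\frac{n_j}p\,g_j^{k_j-1}(y_j-1)\ge\sum_{j=s,t}\frac{n_j}p\,g_j^{k_j-2}(1-g_j).\tag{D.2}$$

Every barrier has $y_s\le Cp^\sigma$. For $k_s=1$ this follows directly from (D.2). In the second case of the definition of $\sigma$, (D.2) and $g_s\ge p^{-1/2}$ give $g_s\to1$, and then $y_s\le C$. In the third case it follows from $\Gamma\succeq p^{-1/2}I$.

Cauchy–Schwarz gives $p^{-\alpha}/2\le y_sg_t$. Thus $g_t\ge c\gamma_*$, where $\gamma_*=p^{-\min(\alpha+\sigma,1/2)}$. By (D.2), the error $1-g_t$ is at most $Cp^{\nu_*-\nu_t}$.

Now let $\nu_t<\nu_*$. If $\nu_*=1$, take eigenvalue $1$ along $A_s$ and $1/2$ orthogonally to it. The gain tends to zero and the error is at least $1/4$.

If $\nu_*>1$, take instead the eigenvalues $\min\{1,C_1p^{-\min(\sigma,1/2)}\}$ and $\gamma_*$. For a large constant $C_1$ and large $p$, the source contributes at most $1/2$ to the gain. Since $g_t\le C\gamma_*$ and $y_t\le1/\gamma_*$, the target contributes at most $Cp^{\nu_t-\nu_*}\to0$. The error tends to one. ∎

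**Proof of Corollary 4.4.** Let the source response be a sign with conditional mean $\frac12\prod_{i\le k}\sin W_i$. Let the target response consist of $k$ conditionally independent signs, with means
$$\tfrac12\sin W_1,\ \ldots,\ \tfrac12\sin W_{k-1},\ \varphi(W_k).$$
Here $\varphi$ is a nonzero trigonometric polynomial with $|\varphi|\le1/2$ that is orthogonal to $h_0,\ldots,h_{k-1}$. It exists because these are finitely many linear conditions. Both densities $\ell_j$ are trigonometric polynomials in $W$ that are bounded below, so Assumption 1 holds. Each target mean is a nonconstant function of its own coordinate, so Assumption 2 holds.

All terms of $\Psi_s$ have degree at least $k$. The source gain at $p^{-1/2}I$ is therefore at most $Cnp^{-k/2}$, which proves part 1.

Let $S_0=\operatorname{span}(e_1,\ldots,e_{k-1})$. The target has $k(S_0)\ge k$. Its gain at $P_{S_0}+p^{-1/2}P_{S_0^\perp}$ is thus also at most $Cnp^{-k/2}$, which proves part 2.

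For part 3, consider a proper subspace $S$. If $S$ omits some $e_i$ with $i<k$, the moment $\mathbb E_t(X_iW)$ gives the target a nonzero coefficient with $|\kappa_\perp|=1$. Otherwise $S=S_0$, and the source has such a coefficient at $\kappa=(1,\ldots,1)$. Hence (D.1) holds for $c_{s,\kappa}+c_{t,\kappa}$ with $k_*=1$. The upper-bound argument for Corollary 4.2 gives $\mathcal R(n,n)\le Cp/n$. ∎
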